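# The most Gaussian relabeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AMOR algorithm removes label switching by restricting a permutation-invariant target to a cell on which it is close to a Gaussian. We ask how close it can be, and what the best cell looks like. For $n$ independent standard Gaussian components, we prove that the smallest Kullback–Leibler divergence from a relabeled target to a Gaussian tends to exactly one nat. This gives the minimum of the Lyapunov function of AMOR up to $o(1)$, with or without its penalty. At every near-minimizer, exactly two eigenvalues of the covariance collapse, with product $(n!)^{-2+o(1)}$. All other eigenvalues tend to one, and almost all marginals are asymptotically unchanged by the relabeling. The optimum is reached by choosing the permutation that best solves two linear equations, whereas ordering the components is unboundedly worse. The lower bound follows from a Poisson inequality, which we prove by stopping martingales at the boundary of Shearer's region.

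*Keywords:* adaptive Markov chain Monte Carlo; label switching; Lovász local lemma; Poisson approximation

## 1. Introduction

A posterior distribution over $n$ exchangeable components is invariant under the $n!$ permutations of their labels, so its marginals cannot tell the components apart. A relabeling rule keeps one point of each orbit. The simplest rule orders the components. A more flexible principle is to make the relabeled sample as Gaussian as possible. Versions of it appear in the work of Celeux [6], Stephens [13], and Yao and Lindsay [15].

Bardenet, Cappé, Fort and Kégl [1, 2] built this principle into an adaptive Metropolis algorithm, AMOR. They proved that the parameter of its stable version approaches the critical set of a penalized cross-entropy, and they interpreted a minimizer as selecting the most Gaussian symmetric mode. Other work proposes different criteria [16] or samples on a prescribed fundamental domain [7]. To our knowledge, neither the minimum of the Gaussian criterion nor the shape of its minimizers has been studied when many components overlap.

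We determine both in the basic case of complete overlap, that of independent Gaussian components. This is the posterior of components that have a Gaussian prior and about which the data are silent. One might expect the optimal rule to sort, since sorting scalar components minimizes the trace of the relabeled covariance. The Gaussian criterion depends on the determinant instead, and it behaves very differently. It obtains the whole volume reduction, by a factor $n!$, from two directions.

The proof has two parts. The upper bound is related to the Poisson limits known for random number partitioning [3, 4]. A limit in law does not suffice here, because the criterion is an expectation to which events of probability $1/n!$ can contribute. To control them we use, among other tools, an idea of Lueker [9]: a random shift squares the measure of an uncovered set.

The lower bound must cover every Gaussian, including those for which no Poisson limit holds. We prove a one-sided Poisson inequality for symmetric families of thin convex sets. Some hypothesis on the family is needed, since evenly spaced slabs around a subspace of codimension two violate the inequality; see Kunisky [8] for this configuration. Our proof combines Brownian martingales with facts about the independence polynomial due to Shearer [12] and to Scott and Sokal [11].

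Section 2 recalls the criterion and explains heuristically why two directions appear. Section 3 states the results, and the Appendix contains the proofs.

## 2. The relabeling criterion

### 2.1. The Lyapunov function

Fix the dimension $d_0$ of a component, and put $d=nd_0$ and $N=n!$. Let $\mathcal P$ be the group permuting the $n$ blocks of $\mathbb R^d$, and let $\pi$ be a $\mathcal P$-invariant density. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\gamma$ for the standard Gaussian law and its density.

A *cell* is a measurable set $V$ whose images $PV$, $P\in\mathcal P$, partition $\mathbb R^d$ up to null sets. Its relabeled target is $\pi_V=N\pi\mathbf 1_V$. For a Gaussian parameter $\theta=(\mu,\Sigma)$, set
$$\mathrm{KL}(V,\theta)=\int\pi_V(x)\log\frac{\pi_V(x)}{\mathcal N(x|\theta)}\,dx .$$

AMOR works on $\Theta=\{\theta:P\Sigma^{-1}\mu\neq\Sigma^{-1}\mu\text{ for all }P\ne I\}$. For $\theta\in\Theta$, the set
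$$V_\theta=\{x:\mathcal N(x|\theta)\ge\mathcal N(Px|\theta)\text{ for all }P\in\mathcal P\}$$
is a cell. The Lyapunov function of [2], with penalty coefficient $\alpha\ge0$, is
$$w_\alpha(\theta)=-\int\pi_{V_\theta}(x)\log\mathcal N(x|\theta)\,dx+\frac\alpha2\sum_{P\ne I}\frac1{|(I-P)\Sigma^{-1}\mu|^2}.$$
With $\mathrm{Ent}(\pi)=-\int\pi\log\pi$, we have
$$w_0(\theta)=\mathrm{Ent}(\pi)-\log N+\mathrm{KL}(V_\theta,\theta).\tag{2.1}$$

### 2.2. An illustrative example

The following computation is heuristic and is not used in the proofs. Take $\pi=\gamma$, let $A$ have $k$ generic orthonormal rows, and consider the Gaussian density proportional to $\gamma(x)\exp(-|Ax|^2/2s^2)$. Its relabeling rule selects the permutation minimizing $|APx|$.

Suppose that the $N$ points $APx$ behave near the origin of $\mathbb R^k$ like a Poisson process. Optimizing over $s$ then gives the divergence
$$\frac k2\log\frac{2e\,\Gamma(1+2/k)}{k}+\log\Gamma(1+k/2).$$
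This does not depend on $n$. For $k=1,2,3,4$ it equals $1.072$, $1$, $1.023$ and $1.065$, to three decimals. We will see that the value at $k=2$ is achievable, and that no cell of any kind does better in the limit.

## 3. Asymptotic results

All limits are taken as $n\to\infty$, and the dependence on $n$ is usually left implicit.

**Assumption 1.** The target is $\pi=\gamma\mathbf 1_{\mathbb X}/\gamma(\mathbb X)$, where $\mathbb X$ is $\mathcal P$-invariant and $\gamma(\mathbb X)\to1$.

One may take $\mathbb X=\mathbb R^d$. One may also take the ball of radius $2\sqrt d$, which meets the compact support assumption of [2].

**Theorem 3.1.** *Under Assumption 1, $\inf_{V,\theta}\mathrm{KL}(V,\theta)\to1$, where the infimum is over all cells and all Gaussians. Moreover, for every fixed $\alpha\ge0$,*
$$\inf_{\theta\in\Theta}w_\alpha(\theta)=\mathrm{Ent}(\pi)-\log n!+1+o(1).$$

The next theorem describes all relabelings that come close to this value.

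**Theorem 3.2.** *Under Assumption 1, let $(V,\theta)$ be a sequence of cells and Gaussian parameters, and let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\Sigma$.*

1. *If $\mathrm{KL}(V,\theta)$ is bounded, then $|\mu|^2=O(\sqrt n)$ and $\mathcal W_2^2(\pi_V,\gamma)=O(\sqrt n)$, where $\mathcal W_2$ is the quadratic Wasserstein distance.*
2. *If $\mathrm{KL}(V,\theta)\to1$, then*
$$\lambda_2\to0,\qquad\sum_{j\ge3}(\lambda_j-1)^2\to0,\qquad\mu^T\Sigma\mu\to0,\qquad\lambda_1\lambda_2\sim\frac{e^{|\mu|^2}}{(n!)^2}.$$

By item 1, the squared Wasserstein distances from the $n$ relabeled component marginals to the standard Gaussian have average $O(n^{-1/2})$. Almost all components thus keep the marginal they had before relabeling. An ordering constraint has $\mathcal W_2^2(\pi_V,\gamma)\ge cn$, so its divergence from the nearest Gaussian tends to infinity.

When $\mathbb X$ is a ball and $\alpha>0$, the function $w_\alpha$ is $C^1$ with compact level sets [2, Appendix]. Its minimizers then exist and belong to the critical set appearing in the convergence theorem for stable AMOR. By (2.1) and Theorem 3.1, item 2 applies to all of them. At such a parameter the proposal covariance has condition number at least $(n!)^{1-o(1)}$, although the target is isotropic.

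The upper bound does not require Gaussian components.

**Theorem 3.3.** *Let $\pi=f^{\otimes n}$, where $f$ is a centered density on $\mathbb R^{d_0}$ with identity covariance. Assume that its first coordinate has a bounded density and sub-Gaussian tails. Then, for every fixed $\alpha\ge0$,*
$$\inf_{\theta\in\Theta}w_\alpha(\theta)\le\frac d2\log(2\pi e)-\log n!+1+o(1).$$

For these targets, removing all $n!$ symmetries need not increase the divergence from a Gaussian by more than $1+o(1)$.

## 4. Conclusion

For fully overlapping Gaussian components, the global optimum of the Gaussian relabeling criterion lies one nat from a Gaussian, collapses exactly two directions, and leaves almost all marginals alike. The penalty of stable AMOR does not prevent this, since it tends to zero along the near-minimizers constructed below. A small value of the criterion is therefore not evidence that the labels are meaningful. In this setting, Theorem 3.2 shows that a fixed lower bound on the eigenvalues of $\Sigma$ excludes all near-minimizers.

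Our results concern the criterion for large $n$. We do not claim that a run of AMOR finds the global minimizer, and we do not treat well-separated modes. It would be useful to determine which local minimizers attract the algorithm, and how much separation makes the intended mode globally optimal.

## Appendix: Proofs

Throughout, $n$ is large, $\ell=\log n$ and $m=\lceil\ell^5\rceil$. We write $\varphi_\Gamma$ for the centered Gaussian density with covariance $\Gamma$. If $u,v\in\mathbb R^s$, $\sum_iu_i=0$, and $\sigma$ is a uniform permutation, then
$$\mathbb E\langle u,\sigma v\rangle^2=\frac{|u|^2\,|v-\bar v\mathbf 1|^2}{s-1}.\tag{A.1}$$

### A.1. Preliminary results

Assumption 1 is in force in Sections A.1–A.4. For any Gaussian parameter $\theta$, let $X\sim\gamma$ and $Y\sim\mathcal N(\cdot|\theta)$, and define
$$W(x)=\frac{\mathcal N(x|\theta)}{N\gamma(x)},\qquad M=\max_PW(PX),\qquad R=\log W(Y),$$
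$$D(\theta)=-\mathbb E[\log M\mid X\in\mathbb X]-\log\gamma(\mathbb X).$$
Then $\mathrm{KL}(V,\theta)\ge D(\theta)$ for every cell $V$. For $g\ge0$,
$$\mathbb E\sum_PW(PX)g(PX)=\mathbb Eg(Y),\tag{A.2}$$
and in particular $\mathbb EM\le1$. In an eigenbasis of $\Sigma$, put $a_j=1-\lambda_j$ and $\beta_j=\sqrt{\lambda_j}\,\mu_j$. With independent standard normal variables $z_j$,
$$R=-\log N+\frac{|\mu|^2}2-\frac12\sum_j\log\lambda_j+\sum_j\Big(\beta_jz_j-\frac{a_j}2z_j^2\Big).\tag{A.3}$$

**Lemma A.1.** *If $D(\theta)$ is bounded above, then $\mathbb ER^2$, $\|\Sigma-I\|$ and $\mu^T\Sigma\mu$ are bounded, and $|\mu|^2=O(\sqrt n)$.*

*Proof.* The hypothesis and $\mathbb EM\le1$ imply that $\log M$ is tight. Hence, for some constant $B$, the event $\{|\log M|\le B,\ ||X|^2-d|\le B\sqrt n\}$ has probability at least $1/2$. By (A.2),
$$\mathbb P\big(|R|\le B,\ ||Y|^2-d|\le B\sqrt n\big)\ge e^{-B}/2.\tag{A.4}$$
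The Carbery–Wright inequality [5] states that a polynomial $R$ of degree at most two in Gaussian variables satisfies $\mathbb P(|R|\le\varepsilon(\mathbb ER^2)^{1/2})\le C\sqrt\varepsilon$. Thus $\mathbb ER^2$ is bounded, and so is $\operatorname{Var}R=\frac12\|\Sigma-I\|^2+\mu^T\Sigma\mu$.

It follows that $|Y|^2$ has mean $d+|\mu|^2+O(\sqrt n)$ and variance $2\operatorname{tr}\Sigma^2+4\mu^T\Sigma\mu=O(n)$. Chebyshev's inequality and (A.4) give the last claim. ∎

### A.2. A Poisson inequality

Consider a graph on a finite set $\mathcal I$ with weights $p_i\ge0$. Let $\overline S$ consist of $S$ and its neighbors, let $p^S=\prod_{i\in S}p_i$, and define
$$\Phi_J(p)=\sum_{S\subset J\text{ independent}}(-1)^{|S|}p^S,\qquad J\subset\mathcal I .$$
The next lemma is known [11, 12]. We include its short proof.

**Lemma A.2.**

1. *If $\sum_{j\in\overline{\{i\}}}p_j\le1/4$ for all $i$, then $\Phi_J>0$ for all $J$.*
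2. *If $\Phi_J\ge0$ for all $J$, then for every odd $K$,*
$$\sum_{S\text{ independent},\,|S|\le K}(-1)^{|S|}p^S\le\Phi_{\mathcal I}=\min_J\Phi_J\le1-\max_ip_i .$$

*Proof.* For $i\in J$ we have $\Phi_J=\Phi_{J\setminus\{i\}}-p_i\Phi_{J\setminus\overline{\{i\}}}$.

For item 1, we show $\Phi_J\ge(1-2p_i)\Phi_{J\setminus\{i\}}>0$ by induction on $|J|$. Removing the neighbors of $i$ one at a time gives $\Phi_{J\setminus\{i\}}\ge\frac12\Phi_{J\setminus\overline{\{i\}}}$, which closes the induction.

For item 2, the recurrence shows that $\Phi_J$ decreases as $J$ grows, and $\Phi_{\{i\}}=1-p_i$. By Möbius inversion, the numbers $p^S\Phi_{\mathcal I\setminus\overline S}$ form the law of a random independent set that contains each independent $S$ with probability $p^S$. This set is empty with probability $\Phi_{\mathcal I}$, so Bonferroni's inequality gives the lower bound. ∎

Let $H\subset\mathbb R^d$ be the space of vectors that are supported on the first $m$ blocks and whose blocks sum to zero. Let $Z$ be standard Gaussian in $H$. The group $\mathfrak S_m$ acts on $H$ by permuting these blocks.

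**Lemma A.3.** *Fix $k$, and let $\mathfrak S_m$ act freely on a set $\mathcal I$ with $|\mathcal I|\le N$. For $i\in\mathcal I$, let $E_i\subset H$ be a subspace of dimension at most $k$, with orthogonal projection $\Pi_i$. Let $B_i$ be a convex subset of $\{z\in E_i:|z|^2\le\ell\}$. Assume that $E_{\sigma i}=\sigma E_i$ and $B_{\sigma i}=\sigma B_i$. Put $\mathcal A_i=\{\Pi_iZ\in B_i\}$ and $\Lambda=\sum_i\mathbb P(\mathcal A_i)$. Then, uniformly over such families,*
$$\mathbb P(\text{no }\mathcal A_i\text{ occurs})\ge e^{-\Lambda}-o(1).$$

*Proof.* Since $e^{-\Lambda}$ is small for large $\Lambda$, it suffices to treat bounded $\Lambda$.

*(The graph.)* Put $\rho=m^{-1/4}$, and join $i\ne j$ when $\|\Pi_i\Pi_j\|>\rho$. Applying (A.1) to each of the $d_0$ coordinates, then the Minkowski and Cauchy–Schwarz inequalities, gives $\mathbb E_\sigma\langle u,\sigma v\rangle^2\le1/(m-1)$ for unit vectors $u,v\in H$. Hence $\mathbb E_\sigma\|\Pi_i\Pi_{\sigma j}\|^2\le k^2/(m-1)$, and $i$ is adjacent to a fraction $O(m^{-1/2})$ of each orbit. The probabilities $\mathbb P(\mathcal A_j)$ are constant on orbits and at most $\Lambda/m!$. Therefore
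$$\max_i\sum_{j\in\overline{\{i\}}}\mathbb P(\mathcal A_j)=o(1).\tag{A.5}$$

*(The stopping time.)* Let $(Z_t)$ be a Brownian motion in $H$ with $Z_1=Z$. Put $p_i(t)=\mathbb P(\mathcal A_i\mid Z_t)$ and $t_1=1-N^{-4}$. These martingales are continuous on $[0,t_1]$. By (A.5) and Lemma A.2, all $\Phi_J(p(0))$ are positive.

Let $\tau$ be the minimum of $t_1$ and the first time at which some $\Phi_J(p(t))$ vanishes. Item 2 of Lemma A.2 applies at time $\tau$, and it gives $\Phi_{\mathcal I}(p(\tau))=0$ if $\tau<t_1$. Thus $\Phi_{\mathcal I}(p(\tau))\le1-\max_ip_i(t_1)$ in all cases. For odd $K$, we obtain
$$\sum_{S\text{ independent},\,|S|\le K}(-1)^{|S|}\,\mathbb Ep^S(\tau)\le\mathbb P(\text{no }\mathcal A_i)+\sum_i\mathbb E\big[\mathbf 1_{\mathcal A_i}(1-p_i(t_1))\big].\tag{A.6}$$

The $i$th term of the last sum is $\mathbb P(\Pi_iZ\in B_i,\ \Pi_iZ'\notin B_i)$, where $Z'$ has correlation $t_1$ with $Z$. Pass from $\Pi_iZ$ to $\Pi_iZ'$ one coordinate at a time. The sections of $B_i$ are intervals, and a given endpoint lies between two $t_1$-correlated normal variables with probability $O(\sqrt{1-t_1})$. The last sum in (A.6) is therefore $O(1/N)$.

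*(Products are almost martingales.)* Fix $K$. We claim that, uniformly over independent $S$ with $|S|\le K$,
$$\mathbb Ep^S(\tau)=(1+o(1))\,p^S(0).\tag{A.7}$$
The process $\xi_t=(\Pi_iZ_t)_{i\in S}$ is a Brownian motion of dimension at most $kK$, with covariance $\Gamma=I+O(\rho)$. Consequently,
$$|\log(\varphi_I/\varphi_\Gamma)(y)|\le C\rho(1+|y|^2).\tag{A.8}$$
With $B=\prod_{i\in S}B_i$, we have $p^S(t)=\int_B\varphi_{(1-t)I}(b-\xi_t)\,db$.

Fix $b\in B$, so that $|b|^2\le K\ell$. The martingale $\varphi_{(1-t)\Gamma}(b-\xi_t)/\varphi_\Gamma(b)$, $t\le t_1$, defines a law $\mathbb P^b$ under which $\xi$ is a Brownian bridge to $b$. With $y_t=(b-\xi_t)/\sqrt{1-t}$, optional stopping gives
$$\mathbb E\varphi_{(1-\tau)I}(b-\xi_\tau)=\varphi_\Gamma(b)\,\mathbb E^b\big[(\varphi_I/\varphi_\Gamma)(y_\tau)\big].\tag{A.9}$$
Under $\mathbb P^b$ we can write $y_t=\sqrt{1-t}\,b-\Gamma^{1/2}\eta_u/\sqrt{1+u}$, where $u=t/(1-t)$ and $\eta$ is a standard Brownian motion. Hence
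$$|y_\tau|^2\le C(\ell+\eta^*),\qquad\eta^*=\sup_{u\le N^4}\frac{|\eta_u|^2}{1+u}.$$
Splitting the supremum into dyadic intervals gives $\mathbb E^be^{c\eta^*}\le C\log N$ for some $c>0$. By Jensen's inequality, $\mathbb E^be^{C\rho\eta^*}\le(C\log N)^{C\rho/c}\to1$, since $\rho\ell\to0$. It follows that $\mathbb E^be^{-C\rho\eta^*}\to1$ too. By (A.8), the right side of (A.9) is $(1+o(1))\varphi_I(b)$. Integrating over $B$ proves (A.7).

By (A.5), the sum of $p^S(0)$ over independent sets of size $s$ is $\Lambda^s/s!+o(1)$. So (A.6) yields $\mathbb P(\text{no }\mathcal A_i)\ge\sum_{s\le K}(-\Lambda)^s/s!-o(1)$. Let $K\to\infty$. ∎

### A.3. The lower bound

Define $\Lambda_n(u)=N\,\mathbb P(W(X)>u)=\mathbb E[e^{-R}\mathbf 1_{R>\log u}]$, which is at most $1/u$.

**Lemma A.4.** *If $D(\theta)$ is bounded above, then for fixed $u,\varepsilon>0$,*
$$\mathbb P(M\le u)\ge\exp\big(-\Lambda_n(ue^{-2\varepsilon})\big)-o(1).$$

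*Proof.* Let $F$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue below $1/2$. Write $\log W=q_1+q_2$, where
$$q_2(x)=\tfrac12x^TQx+\langle h,x\rangle,\qquad Q=(I-\Sigma^{-1})\Pi_{F^\perp},\qquad h=\Sigma^{-1}\Pi_{F^\perp}\mu .$$
Then $q_1$ is concave and depends only on $\Pi_Fx$. By Lemma A.1, the quantities $\dim F$, $\|Q\|$ and $\mathbb E|QY+h|^2$ are bounded.

Write $X=X'+Z$ with $Z=\Pi_HX$. The vector $X'$ is independent of $Z$ and is fixed by $\mathfrak S_m$. Given $X'$, the value $q_1(PX)$ depends only on the projection $\Pi_PZ$ of $Z$ onto $E_P=\Pi_HP^TF$. Moreover,
$$|q_2(PX)-q_2(PX')|\le\omega_P(|Z|+|Z|^2),\qquad\omega_P=|\Pi_HP^T(QPX'+h)|+\|\Pi_HP^TQ\|.$$
This error is less than $\varepsilon$ when $\omega_P\le n^{-1/4}$ and $|Z|\le m$. Define
$$\mathcal A_P=\big\{q_1(PX)+q_2(PX')>\log u-\varepsilon,\ \ |\Pi_PZ|^2\le\ell,\ \ \omega_P\le n^{-1/4}\big\}.$$
Conditionally on $X'$, these events satisfy the hypotheses of Lemma A.3 for the action $\sigma\cdot P=P\sigma^{-1}$. By Jensen's inequality,
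$$\mathbb P(\text{no }\mathcal A_P)\ge\exp\Big(-\sum_P\mathbb P(\mathcal A_P)\Big)-o(1).$$

The event $\mathcal A_P$ is independent of $Z-\Pi_PZ$, so $\mathbb P(|Z|\le m\mid\mathcal A_P)\to1$ uniformly. On $\mathcal A_P\cap\{|Z|\le m\}$ we have $W(PX)>ue^{-2\varepsilon}$. Hence $\sum_P\mathbb P(\mathcal A_P)\le(1+o(1))\Lambda_n(ue^{-2\varepsilon})$.

It remains to show that $\sum_P\mathbb P(W(PX)>u,\ \mathcal A_P^c)\to0$. This sum is at most $u^{-1}\sum_P\mathbb E[W(PX)\mathbf 1_{\mathcal B_P}]$, where
$$\mathcal B_P=\{|Z|>m\}\cup\{|\Pi_PZ|^2>\ell\}\cup\{\omega_P>n^{-1/4}\}.$$
The last sum is the probability of $\mathcal B_P$ when $P$ is uniform and independent of $Y$, and $X=P^TY$. For fixed $v$ we have $\mathbb E_P|\Pi_HP^Tv|^2\le(m/n)|v|^2$. By Lemma A.1, $(m/n)|\mu|^2\to0$ and $\lambda_d=O(1)$. Under this law, therefore, $\mathbb E|Z|^2=O(m)$ and $\mathbb E|\Pi_PZ|^2=O(1)$. Finally,
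$$\omega_P\le|\Pi_HP^T(QY+h)|+\|\Pi_HP^TQ\|(1+|Z|),$$
so $\mathbb E\omega_P=O(m/\sqrt n)$. Markov's inequality completes the proof. ∎

**Lemma A.5.** *Every sequence of parameters satisfies $\liminf D(\theta)\ge1$. If $D(\theta)\to1$, then $-R$ converges in law to a standard exponential variable.*

*Proof.* By Lemma A.1, it suffices to consider subsequences along which $D(\theta)$ is bounded above and $R$ converges in law to some $R_\infty$. Put $\Lambda(u)=\mathbb E[e^{-R_\infty}\mathbf 1_{R_\infty>\log u}]$, so that $\int_0^\infty\Lambda(u)\,du=1$.

By Lemma A.4, $\liminf\mathbb P(M\le u\mid X\in\mathbb X)\ge e^{-\Lambda(u)}$ at every continuity point of $\Lambda$. Also, $\mathbb P(M>u\mid X\in\mathbb X)\le2/u$. Fatou's lemma gives
$$\begin{aligned}\liminf D(\theta)&\ge\int_0^1e^{-\Lambda(u)}\frac{du}u-\int_1^\infty\big(1-e^{-\Lambda(u)}\big)\frac{du}u\\&=1+\int_0^1\big(e^{-s(u)}-1+s(u)\big)\,du+\int_1^\infty\Big(\Lambda(u)-\frac{1-e^{-\Lambda(u)}}u\Big)du,\end{aligned}$$
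where $s(u)=\Lambda(u)+\log u$. Both integrands are nonnegative. Both integrals vanish only if $\Lambda(u)=\log^+(1/u)$, which means that $e^{R_\infty}$ is uniform on $(0,1)$. ∎

### A.4. Proof of Theorem 3.2

(1) Lemma A.1 bounds $\mu$. Talagrand's transport inequality [14] states that $\mathcal W_2^2(\pi_V,\mathcal N(\cdot|\theta))\le2\lambda_d\,\mathrm{KL}(V,\theta)$, and this is $O(1)$. In addition, $\mathcal W_2^2(\mathcal N(\cdot|\theta),\gamma)\le|\mu|^2+\|\Sigma-I\|^2=O(\sqrt n)$.

(2) By Lemma A.5, $-R$ is asymptotically standard exponential. Since $R$ is a Gaussian quadratic polynomial bounded in $L^2$, all its moments are bounded, so its cumulants converge. By (A.3), this says
$$\sum_j\big(a_j^r+r\beta_j^2a_j^{r-2}\big)\to2\qquad\text{for every }r\ge2.$$
The measures $\sum_ja_j^2\delta_{a_j}$ and $\sum_j\beta_j^2\delta_{a_j}$ have bounded masses and supports. Let $\nu_1,\nu_2$ be subsequential limits. Then
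$$\int a^{r-2}\,(d\nu_1+r\,d\nu_2)=2\qquad\text{for every }r\ge2.$$

Only boundedly many $|a_j|$ exceed $1/2$, so both limits have finite support outside $[-1/2,1/2]$. The contribution of $(-1,1)$ therefore vanishes as $r\to\infty$. Large even $r$ show that neither measure charges the complement of $[-1,1]$, that $\nu_2\{\pm1\}=0$, and that $\nu_1\{1\}+\nu_1\{-1\}=2$. Large odd $r$ give $\nu_1\{-1\}=0$. The case $r=2$ then forces $\nu_1=2\delta_1$ and $\nu_2=0$. This proves the first three claims.

Taking expectations in (A.3) now gives
$$\mathbb ER=-\log N+\tfrac12|\mu|^2-\tfrac12\log(\lambda_1\lambda_2)-1+o(1).$$
Since $\mathbb ER\to-1$, the fourth claim follows. ∎

### A.5. Solving two linear equations by a permutation

In this section, $P$ and $Q$ are permutation matrices acting on scalar coordinates. The vector $X\in\mathbb R^n$ has i.i.d. centered coordinates with unit variance, a bounded density and sub-Gaussian tails.

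**Lemma A.6.** *There are $2\times n$ matrices $A$ and vectors $b\in\mathbb R^2$ such that $AA^T\to I$, $b\to0$, the coordinates of $A^Tb$ differ pairwise by at least $e^{-n}$, and*
$$\limsup\mathbb E\zeta\le1,\qquad\text{where }\zeta=\frac N2\min_P|APX-b|^2.$$

*Proof.* We choose $A$ at random. Put
$$\delta=e^{-\ell^2},\qquad J=\lceil\ell^3\rceil,\qquad\epsilon_j=\frac{10}\ell\Big(1-\frac1\ell\Big)^j,\qquad n'=n-2m .$$
Group the first $2m$ columns into $m$ pairs. Let $A_0$ have the $2J$ column pairs $(\epsilon_je,-\epsilon_je)$, for $0\le j<J$ and $e\in\{e_1,e_2\}$, and zeros elsewhere. Then $\|A_0\|^2=O(1/\ell)$. These columns will handle atypical values of $X$.

Let $\Pi$ project onto the vectors of zero sum supported on the last $n'$ coordinates. With $G$ a standard Gaussian $2\times n$ matrix independent of $X$, set
$$A=A_0+n^{-1/2}G\big(\Pi+\delta(I-\Pi)\big),\qquad b=\delta e_1,\qquad\mathcal G=\{\|G\|^2\le3n\}.$$
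We will prove the following bounds, uniformly in $t$:
$$\mathbb P(\zeta>t)\le(1+o(1))e^{-(1-o(1))t}+e^{-\ell^8},\qquad0<t\le\ell^8,\tag{A.10}$$
$$\mathbb P(\zeta>t,\ \mathcal G)\le e^{\ell^7}t^{-2},\qquad0<t\le N^{0.9}.\tag{A.11}$$

We first show that they suffice. Integrate (A.10) up to $\ell^8$, use its value at $\ell^8$ up to $e^{2\ell^7}$, and integrate (A.11) from there to $N^{0.9}$. The total is at most $1+o(1)$. The $L^4$ norm of $\zeta\mathbf 1_{\mathcal G}$ is $O(nN)$, so Hölder's inequality bounds the remaining contribution by $O(nN)(e^{\ell^7}N^{-1.8})^{3/4}=o(1)$. Thus $\mathbb E[\zeta\mathbf 1_{\mathcal G}]\le1+o(1)$.

Moreover, $\mathbb P(\mathcal G)\to1$ and $AA^T\to I$ in probability. Differences of coordinates of $A^Tb$ are Gaussian with standard deviation at least $\delta^2/\sqrt n$, so the required separation has probability tending to one. Some realization of $G$ therefore has all the stated properties.

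*(Proof of (A.10).)* Put $\Delta=e^{-\ell^9}$. Outside an event of probability $o(e^{-\ell^8})$, the vector $X=x$ satisfies
$$\big||x|^2/n-1\big|\le n^{-1/3},\quad|\bar x|\le n^{-1/3},\quad\max_i|x_i|\le\ell^5,\quad\min_{i\ne j}\big||x_i|-|x_j|\big|\ge\Delta .$$
Fix such an $x$. Write $APx-b=h_P+Gv_P$, with $h_P=A_0Px-b$ and $v_P=n^{-1/2}(\Pi+\delta(I-\Pi))Px$. Then
$$\langle v_P,v_Q\rangle=\langle Px,Qx\rangle/n+O(n^{-2/3}).$$
By (A.1), all but $o(N)$ permutations satisfy $|h_P|\le\ell^{-1/4}$, and we retain only these. The events $\mathcal A_P=\{|APx-b|^2\le2t/N\}$ have probabilities $p_P=(1+o(1))t/N$, whose sum is $\Lambda=(1+o(1))t$.

Call a pair $(P,Q)$ *bad* if $|\langle Px,Qx\rangle|>n^{2/3}$. This includes the case $P=Q$. Call a tuple *good* if it contains no bad pair. Maurey's inequality [10] states that a function of a uniform permutation, changing by at most $L$ under each transposition, deviates from its mean by $s$ with probability at most $2e^{-cs^2/(nL^2)}$. Here $L=4\ell^{10}$, so each $P$ has at most $Ne^{-n^{1/4}}$ bad partners.

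Let $K=2\lceil\ell^9\rceil$. We first discard the tuples of at most $K$ distinct permutations that are not good. Given $Gv_{P_1},\dots,Gv_{P_j}$, and with $E=\operatorname{span}(P_1x,\dots,P_jx)$, the conditional probability of $\mathcal A_Q$ is at most
$$\frac{nt}{N\delta^2\operatorname{dist}(Qx,E)^2}.$$
If $j=1$ and $Q\ne P_1$, the distance is at least $\Delta/2$, because $|Qx\pm P_1x|\ge\Delta$ and $|Qx|=|P_1x|$. For $j\le K$, a volume bound shows that at most $(C\sqrt n/\Delta)^K$ of the $\Delta$-separated points $Qx$ lie within $\Delta/4$ of $E$. The conditional expected number of occurring events is thus $e^{\ell^{O(1)}}$. Sum first over a bad pair and then over the other entries, one at a time. The total probability of the discarded tuples is at most $e^{\ell^{O(1)}}e^{-n^{1/4}}\le e^{-n^{1/5}}$.

Now take a good $j$-tuple, with $1\le j\le K$. The vectors $Gv_{P_a}/|v_{P_a}|$ have joint covariance $I+T$, where $T$ has zero diagonal blocks and off-diagonal blocks $\rho_{aa'}I_2$ with $|\rho_{aa'}|\le2n^{-1/3}$. Each event $\mathcal A_{P_a}$ confines the corresponding vector to a subset of the unit disc. For $z$ in the product of these subsets, define
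$$\Psi(s)=\sum_{S\subset\{1,\dots,j\}}(-1)^{j-|S|}\,\frac{\varphi_{I+sT_S}(z_S)}{\varphi_I(z_S)} .$$
This function is analytic and bounded by $2^{j+1}$ on the complex disc $|s|\le n^{1/4}$. It vanishes identically if some index is uncorrelated with all the others. Every monomial of its expansion in the $\rho_{aa'}$ therefore involves all $j$ indices, and $\Psi$ vanishes at $0$ to order at least $j/2$. Schwarz's lemma gives $|\Psi(1)|\le2^{j+1}n^{-j/8}$. Integrating against $\varphi_I(z)$, we get
$$\Big|\mathbb E\prod_a(\mathbf 1_{\mathcal A_{P_a}}-p_{P_a})\Big|\le2^{j+1}n^{-j/8}\prod_ap_{P_a}.$$

Let $\kappa_j$ be the sum of these centered expectations over good $j$-tuples. Then $\kappa_0=1$ and $|\kappa_j|\le n^{-j/9}$. Expand each indicator as $p_P+(\mathbf 1_{\mathcal A_P}-p_P)$, and use the bound on bad partners to sum freely over the indices carrying a factor $p_P$. For $k\le K$, the $k$th factorial moment of $\sum_P\mathbf 1_{\mathcal A_P}$ is then
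$$\sum_{j\le k}\binom kj\kappa_j\Lambda^{k-j}+O(e^{-n^{1/5}}).$$
Since $K$ is even, Bonferroni's inequality gives
$$\mathbb P(\zeta>t\mid X=x)\le e^{-\Lambda}\sum_{j\le K}\frac{|\kappa_j|}{j!}+\sum_{k>K}\frac{(1+\Lambda)^k}{k!}+O(e^{-n^{1/5}})\le(1+o(1))e^{-\Lambda}+e^{-\ell^9}.$$
This proves (A.10).

*(A Fourier estimate.)* Fix a set $U$ of $n'$ indices. Let $\nu_U$ be the law on $\mathbb R^2$ of $n^{-1/2}G\Pi PX$, given $(G,X)$, when $P$ places $X_U$ in the last $n'$ positions in uniform order. We claim that
$$\mathbb E|\hat\nu_U(\xi)|^4\le\frac{2n}{(n'!)^2}\qquad\text{for }|\xi|\ge n^{17}.\tag{A.12}$$
Integrating over $G$ shows that the left side is the average of $\mathbb E\exp(-|\xi|^2|SX_U|^2/2n)$, where $S=P_1+P_2-Q_1-Q_2$ and the four permutation matrices of order $n'$ are uniform and independent.

Suppose that $S$ has $j$ nonzero rows. Repeatedly select a nonzero entry and delete the at most four rows that meet its column. This produces a triangular submatrix of order at least $j/4$ with nonzero integer diagonal. Since the coordinates of $X$ have bounded density, the expectation is at most $(C\sqrt n/|\xi|)^{j/4}\le n^{-4j}$.

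Given $Q_1,Q_2$ and $j$, there are at most $n^{3j}$ choices of $P_1+P_2$. View this matrix as a 2-regular bipartite multigraph. Each of its components either contains one of the $j$ changed rows or is a component of $Q_1+Q_2$. It therefore has at most $2^{c+j}$ decompositions $(P_1,P_2)$, where $c$ counts the cycles of $Q_1^{-1}Q_2$. Since $\mathbb E2^c=n'+1$, summing over $j$ proves (A.12).

Put $r=\sqrt{2t/N}$, and let $g_U$ be the convolution of $\nu_U$ with the uniform density on the disc of radius $r$. Split $g_U=g_U^0+g_U^1$ into its frequencies below and above $n^{17}$. Then $|\nabla g_U^0|\le n^{51}$. Plancherel's identity, Minkowski's inequality and (A.12) give $\mathbb E\|g_U^1\|_{L^2}^4\le Cn/(n'!\,r^2)^2$. Both $N/n'!$ and the number of sets $U$ are at most $n^{2m}$. Hence
$$\mathbb E\sum_U\|g_U^1\|_{L^2}^4\le e^{O(\ell^6)}t^{-2}.\tag{A.13}$$

*(Proof of (A.11).)* Let $d_i$ be the difference between the $i$th largest and the $i$th smallest coordinate of $X$. We may assume that $\max_i|X_i|\le n$ and $d_m\ge n^{-3}$. Indeed, the exceptional probability is at most
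$$Cne^{-cn^2}+n^{2m+1}(Cn^{-3})^{n'-1}\le N^{-2}.$$
We may also assume that $\|G\Pi\|^2\le3n$. Condition on $(X,G\Pi)$.

The sequence $(d_i)_{i\le m}$ is nonincreasing, $d_1/d_m\le2n^4$, and $m/J\gg\ell$. So some $2J$ consecutive terms lie in an interval $[s,2s]$ with $d_m\le s\le2n$. Assign the corresponding pairs of coordinates to the nonzero column pairs of $A_0$. Assign the other $m-2J$ extreme pairs to the remaining column pairs among the first $2m$ columns. Let $U$ index the $n'$ middle values.

By swapping within pairs, each coordinate of $A_0PX$ can be made equal to any sum $\sum_{j<J}\pm c_j$, where $c_j\in[s\epsilon_j,2s\epsilon_j]$. Put $s_0=s\sum_{j\ge J}\epsilon_j\le10s\delta$. Then
$$c_j\le\sum_{j<i<J}c_i+s_0,\qquad\sum_{j<J}c_j+s_0\ge10s.$$
A greedy choice of signs therefore brings $A_0PX$ within $20s\delta$ of any prescribed point of $[-10s,10s]^2$.

The middle values lie in an interval of length $s$. By (A.1), $\nu_U$ has second moment at most $s^2$. Since $r\le s$, the density $g_U$ has mass at least $3/4$ in the disc of radius $3s$.

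Suppose that $\|g_U^1\|_{L^2}\le n^{-2}$. Then $g_U^0$ has integral at least $1/2$ over this disc, so $g_U^0(y_0)\ge2n^{-3}$ at some point $y_0$ of it. Thus $g_U^0\ge n^{-3}$ on the disc $\mathcal D$ of radius $n^{-54}$ around $y_0$. It follows that $\mathcal H=\{y\in\mathcal D:g_U(y)=0\}$ has area at most $n^6\|g_U^1\|_{L^2}^2$.

Choose the swaps so that $b-A_0PX$ is within $20s\delta$ of $y_0$. The vector $u=(I-\Pi)PX$ does not depend on the order of the middle values. Obtain $u'$ from $u$ by swapping one pair assigned to zero columns of $A_0$, and set
$$y=b-A_0PX-\delta n^{-1/2}Gu,\qquad y'=b-A_0PX-\delta n^{-1/2}Gu'.$$
On $\mathcal G$, both points lie in $\mathcal D$. If also $\zeta>t$, neither is within $r$ of an atom of $\nu_U$, so both lie in $\mathcal H$.

The matrix $G(I-\Pi)$ is independent of $(X,G\Pi)$. The Gram determinant of $(u,u')$ is $|u-u'|^2|u+u'|^2/4\ge d_m^4$. So $(y,y')$ has conditional density at most $n^{14}\delta^{-4}$, and
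$$\mathbb P(\zeta>t,\ \mathcal G\mid X,G\Pi)\le n^{26}\delta^{-4}\|g_U^1\|_{L^2}^4 .$$
This bound holds trivially when $\|g_U^1\|_{L^2}>n^{-2}$. Together with (A.13), it proves (A.11). ∎

### A.6. Proofs of Theorems 3.1 and 3.3

Take $A$ and $b$ from Lemma A.6, applied to the law of the first coordinate under $f$, or to the standard normal law under Assumption 1. Extend $A$ by zero columns so that it acts on the first coordinates of the $n$ blocks. Define $\theta$ by
$$\Sigma^{-1}=I+NA^TA,\qquad\Sigma^{-1}\mu=NA^Tb .$$
For $P\ne I$ we have $|(I-P)\Sigma^{-1}\mu|\ge Ne^{-n}$. Hence $\theta\in\Theta$, and its penalty is at most $\alpha e^{2n}/N\to0$.

The corresponding density is $\mathcal N(x|\theta)=c_n^{-1}\gamma(x)\exp(-\frac N2|Ax-b|^2)$, where
$$c_n=\det(I+NAA^T)^{-1/2}\exp\Big(-\tfrac12b^T(AA^T+N^{-1}I)^{-1}b\Big)\sim\frac1N.$$
Therefore
$$w_\alpha(\theta)=-\mathbb E_\pi\log\gamma(X)-\log N+\mathbb E_\pi\zeta+o(1).$$

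For $\pi=f^{\otimes n}$, the first term is $\frac d2\log(2\pi e)$, and Lemma A.6 gives Theorem 3.3.

Under Assumption 1, the first term is $\mathrm{Ent}(\pi)+o(1)$, and $\mathbb E_\pi\zeta\le\mathbb E_\gamma\zeta/\gamma(\mathbb X)\le1+o(1)$. With (2.1), this gives both upper bounds in Theorem 3.1. The lower bounds follow from Lemma A.5, since $\mathrm{KL}(V,\theta)\ge D(\theta)$ and $w_\alpha\ge w_0$. ∎

## References

1. R. Bardenet, O. Cappé, G. Fort and B. Kégl (2012). Adaptive Metropolis with online relabeling. *Proc. AISTATS*, PMLR **22**, 91–99.
2. R. Bardenet, O. Cappé, G. Fort and B. Kégl (2015). Adaptive MCMC with online relabeling. *Bernoulli* **21**, 1304–1340.
3. C. Borgs, J. Chayes, S. Mertens and C. Nair (2009). Proof of the local REM conjecture for number partitioning I: Constant energy scales. *Random Structures Algorithms* **34**, 217–240.
4. C. Borgs, J. Chayes and B. Pittel (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms* **19**, 247–288.
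5. A. Carbery and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**, 233–248.
6. G. Celeux (1998). Bayesian inference for mixtures: The label switching problem. *COMPSTAT 98*, 227–232.
7. J. Hu (2026). Folded transport MCMC: Eliminating label switching by sampling on a fundamental domain. arXiv:2606.04307.
8. D. Kunisky (2026). A revision of Litvak's conjecture on Gaussian minima and a volumetric zone conjecture. arXiv:2605.02023.
9. G. S. Lueker (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms* **12**, 51–62.
10. B. Maurey (1979). Construction de suites symétriques. *C. R. Acad. Sci. Paris* **288**, 679–681.
11. A. D. Scott and A. D. Sokal (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* **118**, 1151–1261.
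12. J. B. Shearer (1985). On a problem of Spencer. *Combinatorica* **5**, 241–245.
13. M. Stephens (2000). Dealing with label switching in mixture models. *J. R. Stat. Soc. B* **62**, 795–809.
14. M. Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587–600.
15. W. Yao and B. G. Lindsay (2009). Bayesian mixture labeling by highest posterior density. *J. Amer. Statist. Assoc.* **104**, 758–767.
16. W. Zhu and Y. Fan (2014). Relabelling algorithms for large dataset mixture models. arXiv:1403.2137.
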